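# Long-Horizon Convex Optimal Control with History-Dependent Random Costs: Incentive Coordination and a Query Lower Bound Doubly Exponential in the State Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Convex optimal control with linear dynamics, $n$ states, $m\le n$ bounded inputs, and $N$ stages is studied when the costs depend on the history of an exogenous disturbance and are accessed through a scenario simulator. The range and Lipschitz constant of the total cost are at most $(nN)^2$. For every $0<\gamma<1/2$ and all large $n$ and $N$, any method with expected excess cost at most $1/3$ is shown to need $2^L$ simulator queries in the worst case, where $L=\min\{2^{cn},(N\min\{m,N\})^{1/2-\gamma}\}$ and $c=c(\gamma)>0$. The number of queries is thus doubly exponential in $n$ once $N\ge 2^n$, and one input with $O(\log N)$ states already forces $2^{N^{1/2-\gamma}}$ queries. In the hard problems, only a linear terminal cost is unknown. A matching upper bound shows that the logarithm of the query complexity is $\min\{N,\sqrt{mN}\}^{1+o(1)}$ whenever $n$ is superlogarithmic and at most polynomial in $N$.**

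## I. Introduction

A long planning horizon is usually attacked by cutting it into short pieces. Chang, Jin, Luh, and Miao [3] showed that nothing is lost by doing so in a deterministic, strictly convex problem: each piece acts optimally once it is charged a suitable linear incentive on its terminal state. The whole future is summarized by $n$ numbers, where $n$ is the state dimension. In the power system applications that motivated their work, however, loads, inflows, and prices are random and correlated over time. The incentive then depends on what has been observed, and must be found by simulating the future. This paper asks how many simulated scenarios are needed when the state is small and the horizon $N$ is long.

If the stage data are independent, stochastic dual dynamic programming needs $(N/\epsilon)^{O(n)}$ iterations for accuracy $\epsilon$ under Lipschitz assumptions [9], [11]. This is the classical, singly exponential curse of dimensionality. For dependent data, scenario trees [16], [17] and nested stochastic approximation [10] have cost exponential in $N$. Recursive gradient methods [2], [19] avoid this when the permitted error grows linearly with $N$, and a related recursion is known for optimal stopping [5]. A recent account is given in [14]. The known negative results concern very high accuracy [4], [6], particular sampling schemes [16], or nonconvex decision processes with exponentially many states [8]. They leave open the hope that convexity and a small controlled state together give a complexity such as $\exp(\mathrm{poly}(n,\log N))$.

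We show that this is impossible for any method based on simulation. With dependent data, the curse of dimensionality is at least *doubly* exponential for long horizons. Moreover, $O(\log N)$ states suffice to make a single-input problem essentially as hard as it can be with any number of states. In the hard problems, the correct first incentive is linear and belongs to a short list known in advance. The difficulty lies entirely in finding out which one it is.

The construction starts from Shamir's secret sharing [15], checked by random evaluation as in the sum-check protocol [12]. Chaining such checks directly requires a state dimension polynomial in the length of the chain, because errors accumulate. The main new ingredient, Lemma 4, removes the accumulated error using only linear equations and a constant number of additional state variables. It plays the role of von Neumann's restoring organ [18], but cannot use majority voting, which is not a convex operation.

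Section II states the problem and the query model. Section III proves the lower bound. Section IV gives an algorithm showing that its dependence on the horizon is sharp. Section V discusses what remains open.

## II. Problem Statement

Let $\xi=(\xi_1,\cdots,\xi_{N-1})$ be a sequence of disturbances, unaffected by the controls, and write $\xi_{[i]}=(\xi_1,\cdots,\xi_i)$. Their joint law is arbitrary. Each takes finitely many values, whose number enters none of our bounds. The problem is

$$(P):\quad \min\ J=E\Big[g_N(x_N,\xi)+\sum_{i=0}^{N-1}g_i(x_i,u_i,\xi_{[i]})\Big] \tag{2.1}$$

subject to

$$x_{i+1}=A_ix_i+B_iu_i,\qquad x_i\in R^n,\quad u_i\in[0,1]^m. \tag{2.2}$$

Here $x_0$ is given, $u_i$ is a function of $\xi_{[i]}$, and every $g_i$ is convex in the state and control. Denote the optimal value by $J^*$. Eliminating the states turns the bracket in (2.1) into a function $G(u,\xi)$ that is convex in $u\in[0,1]^{mN}$. We assume

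$$0\le G(u,\xi)\le\Lambda,\qquad |G(u,\xi)-G(u',\xi)|\le\Lambda\|u-u'\|_\infty. \tag{2.3}$$

A *query* submits any history $\xi_{[i]}$ of positive probability, possibly empty or complete. The answer is a complete scenario drawn from the conditional law, together with all the cost functions of that scenario.

A *method* knows the dynamics, observes the actual disturbances one at a time, and chooses $u_i$ after seeing $\xi_{[i]}$. It may randomize, compute without limit, and make adaptive queries at any time. It is *$\epsilon$-optimal* if its expected cost is at most $J^*+\epsilon$ on every problem satisfying (2.3).

Incentive coordination as in [3] replaces $(P)$ by subproblems on intervals $[N_{j-1},N_j)$:

$$(P-j):\quad\min\ E\Big[\sum_{i=N_{j-1}}^{N_j-1}g_i(x_i,u_i,\xi_{[i]})+I_j(x_{N_j},\xi_{[N_j-1]})\Big], \tag{2.4}$$

with the initial state and history given. Any way of obtaining the incentives $I_j$ and solving the subproblems from queries is a method in our sense.

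Let $Q(n,m,N)$ be the least worst-case total number of queries of a $1/3$-optimal method when $\Lambda=(nN)^2$.

## III. A Lower Bound for Incentive Coordination

*Theorem 1:* For every $0<\gamma<1/2$ there is $c>0$ such that, for all $n,N\ge1/c$ and $1\le m\le n$,

$$\log_2Q(n,m,N)\ \ge\ \min\Big\{2^{cn},\ \big(N\min\{m,N\}\big)^{1/2-\gamma}\Big\}. \tag{3.1}$$

This holds even if the disturbances are independent with known laws, the running costs are known and piecewise linear, and the only unknown is a terminal cost that is linear in $x_N$ and depends on the whole scenario.

In particular, $Q\ge2^{2^{\Omega(n)}}$ when $N\ge2^n$. Also, for each $\gamma$ there is $C$ such that $Q(\lceil C\log N\rceil,1,N)\ge2^{N^{1/2-\gamma}}$ for large $N$.

*Proof:* Lemmas 2–5 construct an object called a relay. Lemma 6 fits a relay into the given dimension and horizon, and Lemma 1 converts it into the bound (3.1).

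Fix an integer $M\ge2$, to be chosen from $\gamma$. Let $k=10M$, and let $F$ be a finite field of size $q>2k^2$. In this section the disturbances $\xi_t=(r_t,\phi_t)$ are independent and uniform on

$$\Xi=(F\setminus\{0\})\times\{\text{functions from }F\text{ to }\{1,\cdots,k\}\}.$$

A nonnegative vector $y$ indexed by $F$ is read as a mixture of claims about a secret $s\in F$. The correct claim is the unit vector $\mathbf 1_s$, and the mass on wrong claims is

$$e(y,s)=\sum_{a\ne s}y(a).$$

A *relay* of length $T$ and width $w$ has two parts. The first is a system of equations

$$C_t(\xi_t)\,y_{t-1}=C'_t(\xi_t)\,y_t,\qquad t=1,\cdots,T, \tag{3.2}$$

where $y_0$ and $y_T$ are indexed by $F$, and the matrices have entries in $\{0,1\}$ and at most $w$ rows and columns. The second is an $F$-linear space $S$ of pairs $(s,\sigma)$, where $s\in F$ is the input secret and $\sigma:\Xi^T\to F$ gives the output secret in each scenario.

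A *trajectory* is any sequence of nonnegative real vectors $y_0,\cdots,y_T$ in which $y_t$ is a function of $\xi_{[t]}$. It need not satisfy (3.2). Its *penalty* is

$$\Pi=\sum_{t=1}^T\|C_t(\xi_t)y_{t-1}-C'_t(\xi_t)y_t\|_1. \tag{3.3}$$

A relay with *fidelity* $\rho\in(0,1]$ and *secrecy* $h\ge1$ is required to have three properties.

a) For each $(s,\sigma)\in S$, some trajectory with entries in $\{0,1\}$ has $y_0=\mathbf 1_s$, $y_T=\mathbf 1_{\sigma(\xi)}$, and $\Pi=0$ in every scenario.

b) For each $(s,\sigma)\in S$ and every trajectory,

$$E\big[e(y_T,\sigma(\xi))+\Pi\big]\ge\rho\,e(y_0,s). \tag{3.4}$$

c) For every set of fewer than $h$ scenarios, there is $(1,\sigma)\in S$ with $\sigma=0$ on that set.

*Lemma 1:* Suppose that a relay of fidelity $\rho$ and secrecy $h$ satisfies

$$2w\le n,\qquad (T+1)\lceil w/m\rceil\le N. \tag{3.5}$$

Then every method making fewer than $h$ queries has expected excess cost at least $\rho(1-1/q)$ on some problem of the kind described in Theorem 1. In particular, $\rho\ge1/2$ implies $Q(n,m,N)\ge h$.

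*Proof:* The state contains two registers of $w$ coordinates, initially zero. The vectors $y_0,\cdots,y_T$ are written alternately into these registers. Each is written during $\lceil w/m\rceil$ stages, in each of which the control overwrites at most $m$ coordinates and the others are kept. After $y_T$ is written, the state stays constant. These dynamics have the form (2.2).

For $t\ge1$, the relay disturbance $\xi_t$ is revealed just before the writing of $y_t$ begins. All other disturbances are constant. At the last stage of that writing, $y_{t-1}$ and $y_t$ are linear functions of the state and control, and we charge the $t$th term of (3.3). We also charge for the total mass of $y_0$ and impose a terminal cost, so that

$$G=\Big|1-\sum_ay_0(a)\Big|+\Pi+e(y_T,\sigma(\xi)). \tag{3.6}$$

This is a sum of $T+2$ nonnegative terms, each with range and Lipschitz constant at most $2w^2$. Hence (2.3) holds with $\Lambda=(nN)^2$. We obtain one problem for each $(s,\sigma)\in S$, and $J^*=0$ by a).

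Draw $(s,\sigma)$ uniformly from $S$. Fix the actual disturbances and the random numbers used by the method and the simulator, all of which are independent of $(s,\sigma)$. A query then reveals only one value of $\sigma$. The pairs that produce a given sequence of queries and answers are those with prescribed values on a set of fewer than $h$ scenarios. Adding a multiple of the pair supplied by c) permutes these pairs and shifts $s$ by an arbitrary amount. So $s$ is uniform given the answers, and is therefore independent of $y_0$.

For fixed $(s,\sigma)$ and fixed random numbers, the method produces a trajectory. Put $\mu=\sum_ay_0(a)$. By b), the expected cost averaged over $S$ is at least

$$E\big[|1-\mu|+\rho\,e(y_0,s)\big]=E\big[|1-\mu|+\rho(1-1/q)\mu\big]\ge\rho(1-1/q).$$

For $\rho\ge1/2$ this exceeds $1/3$. ∎

*Lemma 2:* There is a relay of length 2, width $q^2$, fidelity $1/2$, and secrecy 2.

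*Proof:* Index $y_1$ by $F\times F$ and impose

$$\sum_vy_1(a,v)=y_0(a),\qquad y_2(f)=\sum_{a+r_2v=f}y_1(a,v).$$

Let $S$ consist of the pairs $(s,\sigma)$ with $\sigma(\xi)=s+r_2v^*$ for some $v^*\in F$. Property a) holds with $y_1=\mathbf 1_{(s,v^*)}$. If $a\ne s$, then $a+r_2v=s+r_2v^*$ for at most one of the $q-1$ values of $r_2$. Since $y_1$ is chosen before $r_2$ is revealed, b) holds with $\rho=1-1/(q-1)\ge1/2$. For c), take $s=1$ and $v^*=-1/r_2$, with $r_2$ from the given scenario. ∎

*Lemma 3:* Two relays can be connected in series. The lengths add, the width is the larger width, and both the fidelities and the secrecies multiply.

*Proof:* Identify the output vector of the first relay with the input vector of the second, and write a scenario as $(\xi',\xi'')$. Put $(s,\sigma)$ in $S$ if there is $\tau$ such that $(s,\tau)\in S_1$ and $(\tau(\xi'),\sigma(\xi',\cdot))\in S_2$ for every $\xi'$. This is a linear space, and a) follows by concatenation. Applying b) to the second relay conditionally on $\xi'$, and then to the first, bounds the left side of (3.4) below by

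$$E\big[\rho_2\,e(y_{T_1},\tau(\xi'))+\Pi_1\big]\ge\rho_1\rho_2\,e(y_0,s).$$

For c), take fewer than $h_1h_2$ scenarios. Call $\xi'$ heavy if at least $h_2$ of them begin with $\xi'$. There are fewer than $h_1$ heavy prefixes, so some $(1,\tau)\in S_1$ vanishes on all of them. For heavy $\xi'$, set $\sigma(\xi',\cdot)=0$. For any other $\xi'$, choose $(1,\sigma')\in S_2$ vanishing on its given continuations, and set $\sigma(\xi',\cdot)=\tau(\xi')\sigma'$. Then $(1,\sigma)\in S$ vanishes on all the given scenarios. ∎

Series connection increases secrecy but destroys fidelity. To restore fidelity, we test the same claim many times. Simple repetition fails, since the same half of the wrong mass might be caught every time. We therefore attach a tag to the mass, which becomes wrong when a test is failed, and we sort the mass by tag before each test. The tests are run one after another, so they reuse the same state variables.

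*Lemma 4:* Let $1\le b\le M$ be an integer and $R=\lceil(2k/b)\ln k\rceil$. From a relay of length $T$, width $w$, fidelity $1/2$, and secrecy $h$, one can build a relay of length $R(T+3)+2$, width $kq^3+bw$, fidelity $1-1/(2M)$, and secrecy $h$.

*Proof:* The new relay carries a table $X(a,f)$, where $a\in F$ is a claim and $f\in F$ is a tag. Its first stage imposes $X(a,0)=y_0(a)$ and $X(a,f)=0$ for $f\ne0$. Its last stage sets the output at $f$ equal to $\sum_aX(a,f)$. In between are $R$ rounds, each leading from a table $X$ to a table $X'$ in four steps.

*Step 1 (sort):* Let $\phi$ be the function revealed at this stage. The new variables are $Y(a,f,j)$ for $1\le j\le k$ and $z^j(a)$ for $1\le j\le b$, with

$$Y(a,f,j)=\begin{cases}X(a,f)&\text{if }\phi(f)=j,\\0&\text{otherwise,}\end{cases}\qquad z^j(a)=\sum_{f:\,\phi(f)=j}X(a,f).$$

*Step 2 (test):* For $T$ stages, $Y$ is copied from one stage to the next. Meanwhile, each $z^j$ is the input of a copy of the given relay, with output $\hat z^j$. All $b$ copies use the same $T$ fresh disturbances.

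*Step 3 (pair):* The new variables $Z(a,f,j,v)$, with $v\in F$, obey

$$\sum_vZ(a,f,j,v)=Y(a,f,j)\quad(j\le k),\qquad\sum_{a,f}Z(a,f,j,v)=\hat z^j(v)\quad(j\le b).$$

*Step 4 (update the tag):* With $r$ the field element revealed at this stage,

$$X'(a,f')=\sum_j\ \sum_{f+rv=f'}Z(a,f,j,v).$$

The length and width are as stated.

To define the secrets, choose any pairs $(s,\sigma_1),\cdots,(s,\sigma_R)$ with a common $s$ in the space of the given relay. Let $v_i$ be the value of $\sigma_i$ at the disturbances of Step 2 in round $i$, and let $r^{(i)}$ be the element $r$ of Step 4 in that round. The correct tags are

$$f_0=0,\qquad f_i=f_{i-1}+r^{(i)}v_i.$$

The new space consists of all pairs $(s,f_R)$ obtained in this way. It is linear.

For a), start round $i$ with unit mass at $(s,f_{i-1})$, and put $j^*=\phi(f_{i-1})$. If $j^*\le b$, copy $j^*$ follows the trajectory given by a) for $(s,\sigma_i)$. All other copies follow the zero trajectory. Place the unit mass of $Z$ at $(s,f_{i-1},j^*,v_i)$. Every equation holds, and the round ends with unit mass at $(s,f_i)$.

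For c), a set of fewer than $h$ scenarios has fewer than $h$ restrictions to Step 2 of any one round. Choose each $(1,\sigma_i)$ to vanish on these restrictions. Then $f_R=0$ on the set.

It remains to prove b). Braces after an array denote the sum of its entries satisfying the stated condition. If $X_i$ is the table after round $i$, let

$$U_i=X_i\{a\ne s\},\qquad W_i=X_i\{f\ne f_i\}$$

be the masses with a wrong claim and with a wrong tag. Split the penalty of round $i$ as $\Pi_i=\Pi^Y+\Pi^z+\Pi^X$. The three parts come from the equations involving $Y$, those involving the variables of the $b$ copies, and those of Step 4. Summing the equations of the first and third groups over $a\ne s$ gives

$$U_i+\Pi_i\ge U_{i-1}. \tag{3.7}$$

Now condition on everything before round $i$. Let $j^*=\phi(f_{i-1})$, let $\chi$ be the indicator of $j^*\le b$, and let

$$W^\circ=X_{i-1}\{f\ne f_{i-1},\ \phi(f)=j^*\}.$$

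With $\theta=b/(2k)$, independence of the values of $\phi$ gives

$$E\chi=2\theta,\qquad E[\chi W^\circ]=2\theta W_{i-1}/k. \tag{3.8}$$

The equations involving $Y$ give

$$Z\{f\ne f_{i-1},\text{ and }j\ne j^*\text{ if }\chi=1\}+\Pi^Y\ge W_{i-1}-\chi W^\circ. \tag{3.9}$$

When $\chi=1$, combine the equations for $z^{j^*}$ in Step 1, property b) for copy $j^*$, and the equations for $\hat z^{j^*}$ in Step 3. This yields

$$E\big[Z\{j=j^*,v\ne v_i\}+\Pi^z\,\big|\,\phi\big]\ge\tfrac12X_{i-1}\{a\ne s,f=f_{i-1}\}\ge\tfrac12(U_{i-1}-W_{i-1}). \tag{3.10}$$

The entries of $Z$ counted in (3.9) and (3.10) are distinct, and all have $(f,v)\ne(f_{i-1},v_i)$. By (3.8), therefore,

$$E\big[Z\{(f,v)\ne(f_{i-1},v_i)\}+\Pi^Y+\Pi^z\big]\ge(1-\theta-2\theta/k)W_{i-1}+\theta U_{i-1}.$$

For any such $(f,v)$, the equation $f+rv=f_{i-1}+rv_i$ has at most one solution $r$. Since $Z$ is chosen before $r$ is revealed, the probability of that solution is at most $\eta=1/(q-1)$. Hence

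$$E[W_i+\Pi_i]\ge\alpha W_{i-1}+\alpha'U_{i-1}, \tag{3.11}$$

where $\alpha=(1-\eta)(1-\theta-2\theta/k)>0$ and $\alpha'=(1-\eta)\theta$.

Put $\lambda=\alpha'/(1-\alpha)\le1$ and

$$\Phi_i=\alpha^{R-i}W_i+\lambda(1-\alpha^{R-i})U_i.$$

The two coefficients are nonnegative and sum to at most one. Thus (3.7) and (3.11) imply $E[\Phi_i+\Pi_i]\ge E\Phi_{i-1}$. Summing over the rounds and including the first and last stages proves b) with fidelity $\lambda(1-\alpha^R)$.

Finally, $\eta\le1/(2k^2)\le\theta/k$. Therefore $1-\alpha\le\theta(1+3/k)$ and $\lambda\ge1-4/k$. Also $\alpha^R\le\exp(-\theta R)\le1/k$. The fidelity is at least $1-5/k=1-1/(2M)$. ∎

*Lemma 5:* Let $\kappa=120\ln k$ and $\nu=kq^3$. For all integers $d\ge0$ and $1\le b\le M$, there is a relay with fidelity $1/2$, secrecy $2^{M^d}$, and

$$T\le2(\kappa M^2/b)^d,\qquad w\le\nu(d+1)b^d. \tag{3.12}$$

*Proof:* The case $d=0$ is Lemma 2. To pass from $d$ to $d+1$, apply Lemma 4 and connect $M$ copies of the result by Lemma 3. The fidelity is at least $(1-1/(2M))^M\ge1/2$, and the secrecy is raised to the power $M$. Since $R\le3(k/b)\ln k$ and $T\ge2$, the new length is at most $4MRT\le(\kappa M^2/b)T$. The new width is at most $\nu+bw$, which gives (3.12). ∎

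The case $b=1$ is the source of the double exponential. Each additional $\nu$ coordinates multiply the logarithm of the secrecy by $M$.

*Lemma 6:* Given $\gamma$, there are $M$ and $c$ such that, for all $n,N\ge1/c$ and $m\le n$, some relay of Lemma 5 satisfies (3.5) and has $M^d$ at least the right side of (3.1).

*Proof:* Choose $M$ with $(\kappa M)^{1-\gamma}\le M$. Put $\bar m=\min\{m,N\}$ and $a_d=2\nu(d+1)$. Let $d\ge0$ be the largest integer such that

$$a_d\le n,\qquad3a_d^2(\kappa M)^{2d}\le\bar mN. \tag{3.13}$$

It exists for large $n$ and $N$. Let $b$ be the largest integer in $[1,M]$ with $b^d\le\max\{1,\bar m/a_d\}$.

Then $2w\le a_db^d\le n$. Since $b^d\le m$, we also have $\lceil w/m\rceil\le a_d/2$, and so

$$(T+1)\lceil w/m\rceil\le\tfrac32a_d(\kappa M^2/b)^d. \tag{3.14}$$

If $b=M$, the right side is at most $\frac32\sqrt{\bar mN/3}\le N$. If $b<M$, then $(2b)^d>\bar m/a_d$, and the right side is at most $\frac32a_d^2(2\kappa M^2)^d/\bar m\le N$. This proves (3.5).

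One of the inequalities (3.13) fails for $d+1$. If it is the first, then $d\ge n/(4\nu)$ for $n\ge8\nu$, and $M^d\ge2^{n/(4\nu)}$. If it is the second, then $d$ tends to infinity with $N$, and for large $N$,

$$(\bar mN)^{1/2-\gamma}\le2a_{d+1}(\kappa M)^{(d+1)(1-2\gamma)}\le(\kappa M)^{d(1-\gamma)}\le M^d.$$

This proves the lemma, and with it Theorem 1. ∎

*Example 1:* Take $\rho=1/2$ in (3.6), and let subproblem $(P-1)$ consist of the stages in which $y_0$ is written. By a) and b), the cost-to-go is at least $\frac12e(y_0,s)$, with equality at $y_0=\mathbf 1_s$. With the linear incentive $I_1=\frac12e(y_0,s)$, the subproblem returns exactly this globally optimal vector. Thus a linear incentive coordinates the subproblem perfectly, as in [3], and it is one of only $q$ known functions. Yet with fewer than $h$ queries, no coordinator can identify it with probability above $1/q$ when $(s,\sigma)$ is uniform on $S$.

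The bound does not depend on nonsmoothness. Replace each $|t|$ in (3.6) by $\sqrt{t^2+\delta^2}$, and add $\delta$ times the squared norm of the state and control to each cost. For small $\delta$, this preserves (2.3) and changes $G$ by less than $0.1$. Since $\frac12(1-1/q)>0.49$, the bound (3.1) also holds for smooth, strictly convex costs.

## IV. A Coordination Algorithm

We next show that the powers of $m$ and $N$ in Theorem 1 cannot be increased.

*Theorem 2:* Assume (2.3), let $0<\epsilon\le\Lambda$, and put $\ell=\ln(2mN\Lambda/\epsilon)$. For any state dimension, there are $\epsilon$-optimal methods using

a) $\exp(O(\sqrt{mN}\,\ell^2))$ queries;

b) $\exp(O(N\ell))$ queries.

*Corollary 1:* If $m\le n\le N^{O(1)}$ and $n/\log N\to\infty$ as $N\to\infty$, then

$$\log Q(n,m,N)=\min\{N,\sqrt{mN}\}^{1+o(1)}.$$

*Proof of the corollary:* For each fixed $\gamma$, eventually $2^{cn}\ge N$, so the second term in (3.1) is the smaller. The upper bound follows from Theorem 2, since $\ell=O(\log N)$. ∎

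Part b) of the theorem is the familiar scenario-tree bound [16]. Part a) combines three known ideas: the cooling schedule of [7], the quadratic convergence of entropy-regularized policy iteration [1], and recursive evaluation of policies by simulation [2], [5], [8], [19]. We first describe an ideal iteration and then implement it with queries.

Normalize $\Lambda=1$ and put $D=mN$. List the scalar controls in time order as $v_1,\cdots,v_D$, and restrict each to the midpoints of $K$ equal subintervals of $[0,1]$. A *node* $h_t$ consists of $v_1,\cdots,v_{t-1}$ and the disturbances known when $v_t$ is chosen. For $\beta>0$, define $V_\beta(h_{D+1})=\beta G$ and

$$V_\beta(h_t,v)=E[V_\beta(h_{t+1})\mid h_t,v_t=v],\qquad V_\beta(h_t)=-\ln\frac1K\sum_ve^{-V_\beta(h_t,v)}. \tag{4.1}$$

A *rule* $\pi$ produces at each node $h$ a distribution $\pi_h$ on the grid, possibly using fresh random numbers. The control is then drawn from $\pi_h$. Write $H(p\|p')$ for relative entropy, and let

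$$W^\pi_\beta(h_t)=E^\pi\Big[\beta G+\sum_{s=t}^DH(\pi_{h_s}\|\text{uniform})\ \Big|\ h_t\Big]. \tag{4.2}$$

Define $W^\pi_\beta(h,v)$ by conditional expectation as in (4.1), and put $\Delta=W^\pi_\beta-V_\beta$. If $\pi_h^*(v)\propto e^{-V_\beta(h,v)}$, then

$$\Delta(h)=E\big[H(\pi_h\|\pi^*_h)+\langle\pi_h,\Delta(h,\cdot)\rangle\big]. \tag{4.3}$$

Thus $\Delta\ge0$. Its maximum over all nodes is called the *gap* of $\pi$ at $\beta$.

Each low-level subproblem consists of one scalar decision. The high level supplies the incentive $W^\pi_\beta(h,\cdot)$. The subproblem minimizes its expected incentive plus the entropy term in (4.2), which gives

$$\bar\pi_h(v)\propto\exp(-W^\pi_\beta(h,v)). \tag{4.4}$$

The high level then increases $\beta$, and the process is repeated.

*Lemma 7:* Let $\delta=1/(8\sqrt D)$ and $K\ge64\beta$. If the gap of $\pi$ at $\beta$ is at most $1/16$, its gap at $(1+\delta)\beta$ is at most $3/16$.

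*Proof:* Let $\tilde V_\beta$ solve (4.1) with the grid average replaced by the integral over $[0,1]$. Rounding changes $G$ by at most $1/(2K)$, and the recursion is nonexpansive in the maximum norm. Hence $|V_\beta-\tilde V_\beta|\le\beta/(2K)$.

Substitute $z=\beta v$. The function $\beta G(z/\beta,\xi)$ is jointly convex on the cone $\beta>0$, $0\le z_t\le\beta$. Conditional expectation preserves convexity. So does the operation $\Psi\mapsto-\ln\int_0^\beta e^{-\Psi}dz_t$, by Prékopa's theorem that marginals of log-concave functions are log-concave [13]. It follows that $\tilde V_\beta(h_t)-(D-t+1)\ln\beta$ is convex in $\beta$. With $\beta_\pm=(1\pm\delta)\beta$, we obtain

$$2V_\beta-V_{\beta_+}-V_{\beta_-}\le-D\ln(1-\delta^2)+2\beta/K\le1/16.$$

Since (4.2) is affine in $\beta$,

$$W^\pi_{\beta_+}=2W^\pi_\beta-W^\pi_{\beta_-}\le2V_\beta+\tfrac18-V_{\beta_-}\le V_{\beta_+}+\tfrac3{16}.\qquad∎$$

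*Lemma 8:* Let $\pi$ have gap $g\le1$ at $\beta$. Let $\pi'$ be given by (4.4) with $W^\pi_\beta(h,\cdot)$ replaced by a random estimate whose maximum error $\zeta_h$ satisfies $E\zeta_h\le\eta$ at every node. Then the gap of $\pi'$ is at most $g^2+6D\eta$.

*Proof:* First consider the exact rule $\bar\pi$, and write $\bar\Delta=W^{\bar\pi}_\beta-V_\beta$. The distribution $\bar\pi_h\propto\pi_h^*e^{-\Delta(h,\cdot)}$ minimizes the bracket in (4.3). Hence $\Delta(h)\ge\langle\bar\pi_h,\Delta(h,\cdot)\rangle$, and $Y_t=g-\Delta(h_t)$ is a submartingale under $\bar\pi$ with values in $[0,g]$.

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$H(\bar\pi_h\|\pi_h^*)=\ln E_{\bar\pi_h}\exp\big(\Delta(h,\cdot)-E_{\bar\pi_h}\Delta(h,\cdot)\big)\le\operatorname{Var}_{\bar\pi_h}\Delta(h,\cdot).$$

At $h=h_t$, the last expression is at most

$$\operatorname{Var}(Y_{t+1}\mid h_t)\le E[Y_{t+1}^2\mid h_t]-Y_t^2.$$

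Summing over $t$ and using (4.3) for $\bar\pi$ gives $\bar\Delta\le g^2$.

Now write $\Delta'=W^{\pi'}_\beta-V_\beta$. Subtracting (4.3) for $\bar\pi$ from (4.3) for $\pi'$ yields

$$(\Delta'-\bar\Delta)(h)=E\big[H(\pi'_h\|\bar\pi_h)+\langle\pi'_h-\bar\pi_h,(\bar\Delta-\Delta)(h,\cdot)\rangle+\langle\pi'_h,(\Delta'-\bar\Delta)(h,\cdot)\rangle\big].$$

We have $|\ln(\pi'_h/\bar\pi_h)|\le2\zeta_h$, and consequently $\|\pi'_h-\bar\pi_h\|_1\le4\zeta_h$. Since $|\bar\Delta-\Delta|\le1$, the first two terms total at most $6\zeta_h$. Backward induction completes the proof. ∎

*Proof of Theorem 2:* a) Let $\beta_j=(1+\delta)^j/16$, and let $p$ be the first index with $\beta_p\ge(16D/\epsilon)^2$. Then $p=O(\sqrt D\,\ell)$. Set $K=\lceil64\beta_p\rceil$ and $\eta=1/(256D)$. The uniform rule $\pi^0$ has gap at most $1/16$ at $\beta_0$.

The rule $\pi^{j+1}$ is computed only at the nodes where it is called. For each grid value $v$, it draws $B$ conditional scenarios and runs $\pi^j$ along each, starting from $(h,v)$. It averages the resulting values of the bracket in (4.2), with $\beta=\beta_{j+1}$, and uses these averages in (4.4).

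The samples are independent and unbiased, and they lie in $[0,\beta_p+D\ln K]$. Thus

$$B=\big\lceil K^2(\beta_p+D\ln K)^2/\eta^2\big\rceil$$

ensures $E\zeta_h\le\eta$. By Lemmas 7 and 8, every $\pi^j$ has gap at most $(3/16)^2+6/256<1/16$ at $\beta_j$, for $j\ge1$.

Rounding an optimal policy to the grid shows that

$$V_{\beta_p}(h_1)\le\beta_p\big(J^*+1/(2K)\big)+D\ln K.$$

The expected cost of $\pi^p$ is therefore at most

$$J^*+(D\ln K+1)/\beta_p\le J^*+D/\sqrt{\beta_p}\le J^*+\epsilon.$$

One call of $\pi^{j+1}$ makes $KB$ queries and at most $KBD$ calls of $\pi^j$. Since $KBD=\exp(O(\ell))$, the total is $\exp(O(p\ell))$.

b) Use the grid with $K=\lceil1/\epsilon\rceil$, which costs at most $\epsilon/2$. Let $J_i(u_0,\cdots,u_i,\xi_{[i]})$ be the optimal conditional expectation of $G$ on the grid. Then $J_{N-1}=G$ is obtained from one query, and

$$J_i=E\big[\min_{u_{i+1}}J_{i+1}\ \big|\ \xi_{[i]}\big].$$

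Estimate this recursion using $B$ conditional samples at each history, with the same samples for all control sequences. There are at most $K^D$ such sequences. By Hoeffding's maximal inequality, the expected maximum error increases by at most $\tau=\sqrt{\ln(2K^D)/(2B)}$ per stage.

Minimizing a fresh estimate at each stage loses at most twice its error, and hence at most $2N^2\tau$ in total. This is below $\epsilon/2$ for some $B=\exp(O(\ell))$. The number of queries is at most $N(2B)^N$. ∎

## V. Discussion

A linear incentive is a very short description of the future, but under history-dependent uncertainty it can be extremely expensive to find. Theorem 1 shows that a small state does not remove this expense. For long horizons, the number of queries is at least doubly exponential in the state dimension. Once the dimension is superlogarithmic in the horizon, and at most polynomial, Corollary 1 shows that the leading exponent depends only on the horizon and the number of inputs.

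These are worst-case results in the query model. The terminal costs of the hard problems need not have short descriptions, so no computational hardness is claimed for explicitly given data. The constant $c$ is very small, and the algorithm of Section IV is intended to locate the exponent rather than for practical use.

For $n=o(\log N)$, our upper and lower bounds do not match. In particular, we have not determined whether every fixed state dimension admits a method whose number of queries is quasi-polynomial in $N$. By Theorem 1, any such bound must deteriorate doubly exponentially with $n$ already at $N=2^n$.
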